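\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\Irr}{Irr}
\DeclareMathOperator{\isd}{ISD}

\title{Interordinal Scaling Dimension by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
  Interordinal scaling turns a table of ordered values into a formal
  context. Ganter, Hanika and Hirth showed that the least number of
  columns needed for a given finite context is the least number of
  extent ladders covering its meet-irreducible extents. We give a short
  proof directly from the definitions. Fix any member of a ladder and
  count, for each object, the members that contain the object and are
  incomparable with the fixed one. This count is the required
  column. We add that the dimension can be computed in polynomial time,
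  and that it equals two for the drive concepts data set.
\end{abstract}
\begin{keywords}
  Formal~Concept~Analysis, Conceptual~Scaling, Scaling~Dimension,
  Extent~Ladder
\end{keywords}

\section{Introduction}

Data tables with linearly ordered values are commonly analyzed through
statements of the form ``the value is at most $v$'' and ``the value is
at least $v$''. In Formal Concept Analysis this is known as
\emph{interordinal scaling}~\cite{book}. Tables of very different size
can lead to the same concepts. Ganter, Hanika and Hirth~\cite{ghh}
therefore asked for the fewest columns that produce the extents of a
given context, its \emph{interordinal scaling dimension}. Their main
theorem expresses this number through coverings by \emph{extent
  ladders}.

Their proof, the only one we know of, has three ingredients. A ladder
is split into two chains by locating its members relative to a minimal
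one. It is then identified, up to clarification, with an interordinal
scale whose values are the minimal nonempty intersections of its
members. Finally, a lemma on scale measures, which rests on
Propositions~120 and~122 of~\cite{book}, carries extents from the
scales to the context.

We keep their plan of matching ladders with columns, but write each
column down by a counting formula. The observation behind it is that
the members incomparable with an \emph{arbitrary} member of a ladder
form a chain, and that this chain meets every complementary pair. No
minimal members, auxiliary scales, clarification or scale measures are
needed, and the proof quotes no other result.

\section{Extents derived from ordered data tables}

Throughout, $\K=(G,M,I)$ is a finite formal context. We assume
$G\neq\emptyset$, since otherwise both numbers to be compared are zero,
and write $A^c:=G\setminus A$. The \textbf{extents} of $\K$ are the
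intersections of attribute extents $\{g\in G\mid g\,I\,n\}$, $n\in M$,
with $G$ as the empty intersection. They form the set $\Ext(\K)$. An
extent is \textbf{meet-irreducible} if it is not an intersection of
strictly larger extents. These form the set $\Irr(\K)$, which does not
contain $G$.

\subsection{Interordinal scaling}

A complete many-valued context on $G$ is a list of many-valued
attributes, or \textbf{columns}, each mapping $G$ to a linearly ordered
set. Only the order of the occurring values matters, so we take a
column to be a surjection $m\colon G\to\{0,\dots,k\}$ with $k\ge 0$.
Write $[m\ge j]$ for $\{g\in G\mid m(g)\ge j\}$, and likewise
$[m\le j]$. \textbf{Interordinal scaling} replaces the column $m$ by
one-valued attributes with the extents
\[
  \T(m):=\bigl\{\,[m\ge j],\ [m\le j-1]\ \bigm|\ 1\le j\le k\,\bigr\}.
\]
The extents of the context \textbf{derived} from $m_1,\dots,m_d$ are
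thus the intersections of members of $\T(m_1)\cup\dots\cup\T(m_d)$.

\medskip\noindent\textbf{Remark:} As in \cite[Lemma~1 and
Definition~1]{ghh}, no values are missing, and attributes that hold for
all objects or for none are left out. The theorem needs this
reading. A missing value would let us derive the extent system
$\{\{g\},\{g,h\}\}$, and an empty attribute the system
$\{\emptyset,G\}$, although neither has a covering by ladders. For all
other extent systems it is immaterial whether empty attributes are
kept, because any nonconstant column already yields $\emptyset$ as an
intersection.

\subsection{Scaling dimension}

\begin{definition}[\cite{ghh}]
  The \textbf{interordinal scaling dimension} $\isd(\K)$ is the least
  number of columns whose derived context has the same extents as
  $\K$. It is undefined if there are no such columns.
\end{definition}

The columns $m_1,\dots,m_d$ produce the extents of $\K$ if and only if
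\begin{equation}\label{eq:cover}
  \Irr(\K)\ \subseteq\ \T(m_1)\cup\dots\cup\T(m_d)\ \subseteq\ \Ext(\K).
\end{equation}
The reason is standard. The condition is necessary because a
meet-irreducible extent occurs in every family of extents of which it
is the intersection. It is sufficient because $\Ext(\K)$ is closed
under intersection and, by induction downwards from $G$, every extent
is an intersection of meet-irreducible ones.

\section{Measurability by ladders}

\begin{definition}[\cite{ghh}]
  A family $\R$ of nonempty extents of $\K$ is an \textbf{extent
    ladder} if no three of its members are pairwise incomparable under
  inclusion, and $A\in\R$ implies $A^c\in\R$.
\end{definition}

\begin{theorem}[{\cite[Theorem~2]{ghh}}]\label{thm:main}
  For a finite formal context $\K$, the dimension $\isd(\K)$ is the
  least number of extent ladders that together cover $\Irr(\K)$. If
  either number exists, then so does the other.
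\end{theorem}
\begin{proof}
  By~\eqref{eq:cover} it suffices to show that a family of extents is a
  ladder if and only if it equals $\T(m)$ for some column $m$. The
  ``if'' part is immediate: $\T(m)$ consists of nonempty sets, namely
  the chain of the sets $[m\ge j]$ and the chain of their complements.

  Now let $\R$ be a ladder. If it is empty, take $m=0$. Otherwise fix
  any $F\in\R$ and put
  \begin{equation}\label{eq:count}
    m(g):=\bigl|\{A\in\R\mid g\in A
    \text{ and $A$ is incomparable with $F$}\}\bigr|.
  \end{equation}
  Any two members incomparable with $F$ are comparable with each other,
  as $\R$ has no three pairwise incomparable members. So they form a
  chain $A_1\supsetneq\dots\supsetneq A_k$ of nonempty proper subsets
  of $G$. Hence $m$ takes the values $0,\dots,k$, with $[m\ge j]=A_j$
  and $[m\le j-1]=A_j^c$. This gives $\T(m)\subseteq\R$.

  If some $A\in\R$ were missing from $\T(m)$, then both $A$ and $A^c$
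  would be comparable with $F$. So $F$ would lie below both, above
  both, or between them, and one of $F$, $F^c$, $A$, $A^c$ would be
  empty. But all four belong to $\R$. Thus $\T(m)=\R$.\qed
\end{proof}

The theorem leaves open how to find a smallest covering. This can be
done with the matching argument that Eppstein~\cite{eppstein} devised
for the lattice dimension of a graph, with extents in place of his
semicubes.

\begin{proposition}\label{prop:matching}
  Suppose that $\isd(\K)$ exists. Let $\mathcal{P}$ consist of the
  meet-irreducible extents and their complements, and let
  $|\mathcal{P}|=2s$. Join $A,B\in\mathcal{P}$ by an edge if
  $A\subsetneq B^c$, and let $\nu$ be the size of a maximum matching in
  this graph. Then $\isd(\K)=s-\nu$.
\end{proposition}
\begin{proof}
  Ladders covering $\Irr(\K)$ also cover $\mathcal{P}$, and deleting a
  complementary pair from a ladder leaves a ladder. By
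  Theorem~\ref{thm:main}, $\mathcal{P}$ therefore consists of nonempty
  extents, and $d:=\isd(\K)$ is the least number of ladders that
  partition $\mathcal{P}$. A ladder with chain
  $A_1\supsetneq\dots\supsetneq A_k$ as above has $2k$ members and
  contains the $k-1$ disjoint edges $\{A_{j+1},A_j^c\}$. Summing over
  the partition gives $\nu\ge s-d$.

  Conversely, add the $s$ pairs $\{A,A^c\}$ as new edges to a maximum
  matching. The components of the resulting graph on $\mathcal{P}$ are
  alternating paths or cycles. A matching edge followed by a new edge
  leads from a set to a proper superset. So there are no cycles, and
  each path consists of a chain and its complements, i.e., is a
  ladder. A forest with $2s$ vertices and $s+\nu$ edges has $s-\nu$
  components, whence $d\le s-\nu$.\qed
\end{proof}

\section{Small Case Study}

We apply~\eqref{eq:count} to the \emph{drive concepts}
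data~\cite{book}, the example used in~\cite{ghh}. Number the objects
conventional, all-wheel, front-wheel, mid-engine and rear-wheel from
$1$ to $5$, and write sets as strings of digits. The standard context
printed in~\cite{ghh} shows that the meet-irreducible extents are
\[
  2345,\quad 345,\quad 135,\quad 123,\quad 1234,\quad 1245.
\]
They are covered by
\[
  \R_1=\{1,\,12,\,123,\,1234,\ 2345,\,345,\,45,\,5\}
  \quad\text{and}\quad
  \R_2=\{3,\,135,\ 1245,\,24\}.
\]
Both are extent ladders, since their remaining members are extents too:
\begin{align*}
  12&=123\cap1245, & 1&=12\cap135, & 3&=123\cap345,\\
  45&=345\cap1245, & 5&=45\cap135, & 24&=1234\cap2345\cap1245.
\end{align*}
In $\R_1$ the members incomparable with $F=12$ are $2345$, $345$, $45$
and $5$. In $\R_2$ those incomparable with $F=135$ are $1245$ and
$24$. Counting gives
\[
  \begin{array}{|c||c|c|c|c|c|}
    \hline
    g      &\ 1\ &\ 2\ &\ 3\ &\ 4\ &\ 5\ \\ \hline\hline
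    m_1(g) & 0 & 1 & 2 & 3 & 4\\ \hline
    m_2(g) & 1 & 2 & 0 & 2 & 1\\ \hline
  \end{array}
\]
One ladder cannot suffice, as $2345$, $1234$ and $1245$ are pairwise
incomparable. The interordinal scaling dimension is therefore two. This
corrects the value three reported in the arXiv version of~\cite{ghh},
where $\{3,1245\}$ and $\{24,135\}$ are counted as separate ladders.

\section{Discussion and Future Work}

Describing a chain of sets by the number of its members that contain an
object is a classical device. It is the score of a Guttman
scale~\cite{guttman}, and Eppstein~\cite[Lemma~5]{eppstein} likewise
reads coordinates off chains of sets. That a ladder consists of a chain
and its complements is due to~\cite{ghh}. Our contribution to the proof
is the choice of the chain. For the members incomparable with $F$,
being a chain is just the width condition, and meeting every
complementary pair follows from the nonemptiness of four sets.

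The authors of~\cite{ghh} doubted that the scaling dimension, general
or interordinal, can be found in polynomial time. The decision problem
is indeed NP-complete when the family of scales is part of the
input~\cite[Theorem~4.1]{hhsh}. The interordinal case, however, is
tractable. The meet-irreducible extents are those attribute extents
that differ from the intersection of all strictly larger attribute
extents, so they can be listed in polynomial time. By
Theorem~\ref{thm:main}, the dimension exists exactly if $\{A,A^c\}$ is
an extent ladder for each $A\in\Irr(\K)$, which takes one closure
computation per extent to check. The graph of
Proposition~\ref{prop:matching} has at most $2|M|$ vertices, and a
maximum matching of any finite graph can be computed in polynomial
time~\cite{edmonds}.

Tables with missing values are not addressed here. Their derived
attribute extents need not come in complementary pairs, so a
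characterization of the dimension would need a substitute for ladders.

\section{Conclusion}

We proved the ladder theorem of Ganter, Hanika and Hirth from the
definitions alone, using one counting formula that turns a ladder into
a column. Together with a maximum matching, the formula yields in
polynomial time a complete data table with the fewest columns for any
finite context that is derivable by interordinal scaling.

\end{document}
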